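# On the Training Length of Multiblock Transformers: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja and Mansouri proved that a single deep set, attention or state space block with an invertible readout achieves length and compositional generalization from sequences of length two or three. We ask how this length grows when $L$ blocks are stacked, and we determine it exactly. For deep sets and state space models it is $L+1$. For single-head causal softmax transformers with arbitrary $C^2$-diffeomorphisms as position-wise maps and arbitrary analytic attention scores, it is far smaller. Without skip connections, length $T$ suffices if and only if there are at least $L$ distinct fractions $c/(ab)$ with $2\le a,b\le c\le\min(T,a+b-1)$. The threshold therefore has order
$$L^{1/3}(\log L)^{\delta/3}(\log\log L)^{1/2},$$
where $\delta=0.086\ldots$ is the constant from Erdős's multiplication table problem. At this length, an arbitrarily thin neighborhood of the constant sequences determines the model on all sequences, and identifies every hidden representation up to an affine map. Below it, the guarantee fails even with training on all sequences. We also give the exact threshold for every fixed skip weight.

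## 1. Introduction

A sequence model is trained on short sequences and on few of the possible token combinations. Ahuja and Mansouri (2024) showed that such data can still determine the model everywhere. Their key restriction is that the readout be invertible. Under it, a perfect fit forces the learned representation to be a linear image of the true one, although the readout and the embedding range over infinite-dimensional classes.

These exact guarantees concern one block. For multiblock models, Ahuja and Mansouri turn to finite classes or finitely many parameters, and obtain a training length that is finite but unspecified. This leaves open the cost of depth in their original, nonparametric setting. Each extra block brings a new unknown function, whose output is never observed. One might expect each block to require another training token, or expect no finite length to suffice. For attention, both expectations are wrong.

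**Deep sets and state space models**

- With $L$ blocks, length $L+1$ is necessary and sufficient (Theorem 1). This simple result is our baseline.

**Transformers**

- With $L$ softmax blocks, length $T$ suffices exactly when $L\le N(T)$, for an explicit counting function $N$ (Theorem 2). The answer is the same at every width $m\ge2$. It does not depend on the size of the networks that implement the position-wise maps, and the learner need not know $L$.
- Nearly constant training sequences are enough. They give length generalization, compositional generalization, and linear identification in every block.
- $N(T)$ is nearly cubic in $T$ (Theorem 3). For example, without skip connections, length 10 suffices for 63 blocks and fails for 64.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the results, and Section 5 their limitations. Two combinatorial proofs are in the Appendix.

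## 2. Related Works

**Length and compositional generalization.** We use the framework of Ahuja and Mansouri (2024). Their exact results for transformers allow a general pairwise kernel, but only one block and no softmax. Huang et al. (2025) prove identification in the limit, and Chen et al. (2025) formulate the problem of non-asymptotic length bounds. Izzo et al. (2025) give approximate bounds for one and two layers.

For finite alphabets, Yang et al. (2026) show that no computable bound exists in general, already for two layers, and that the optimal bound at fixed precision is exponential. Henry, Rizvi-Martel and Hahn (2026) give explicit bounds for multilayer fixed-precision transformers, which grow at least linearly in depth. Those classes differ from ours. We know of no earlier result that gives the exact threshold at every depth for a nonparametric class of transformers.

**Identification.** Henry, Marchetti and Kohn (2024) study identifiability of deep unnormalized attention. The closest work in method is Konda (2026), who identifies generic deep unmasked attention networks by perturbing constant sequences along a line. We use the same perturbations. His networks have no position-wise nonlinearities, and their layers appear at different orders of the expansion. In ours, all the unknown position-wise maps appear together at second order, and the task is to separate them.

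For a single weighted mean, differentiating along the diagonal is a standard technique in functional equations; see Páles and Zakaria (2017). The diagonalization of the running average by binomial coefficients is classical (Hardy, 1949, Chapter XI). Chowdhury (2026) uses powers of this matrix to study position bias in transformers.

## 3. Training Length Thresholds: Definitions and Framework

Tokens $X_1,X_2,\ldots$ are random elements of a set $\mathcal X\subseteq\mathbb R^n$. The label at position $t$ is $f(X_{\le t})\in\mathbb R^m$, where $m\ge2$. The learner minimizes
$$R(h;T)=\sum_{t=1}^T\mathbb E\,\|h(X_{\le t})-f(X_{\le t})\|^2$$
over a class that contains $f$. Every minimizer thus has zero risk.

A model achieves *length generalization* if its risk is zero at every length. It achieves *compositional generalization* if it is correct on the Cartesian product of the token supports. We say that $h$ *generalizes exactly* if $h=f$ on $\mathcal X^t$ for every $t$. This implies both properties.

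**Multiblock models.** We view a model as a causal map from sequences to sequences, of the form
$$h=\omega_L\circ\mathsf A_L\circ\cdots\circ\omega_1\circ\mathsf A_1\circ\psi. \tag{1}$$
The embedding $\psi:\mathcal X\to\mathbb R^m$ is continuous, and each $\omega_\ell$ is a $C^2$-diffeomorphism of $\mathbb R^m$. These maps act position-wise. The layers $\mathsf A_\ell$ mix positions, and depend on the architecture. In each case they are continuous, and they act on one-token sequences as invertible linear maps.

For the labeling function we write $\phi,\rho_\ell$ in place of $\psi,\omega_\ell$. We write $\mathcal U_t$ for the support of $(\phi(X_1),\ldots,\phi(X_t))$. The model $h$ *linearly identifies* $f$ if, for each $\ell$, the input of its $\ell$-th mixing layer is obtained from that of $f$ by a fixed invertible affine map.

**Definition (Threshold).** Given an architecture and a diversity assumption, $T^\star(L)$ is the least $T$ with the following property. For every $L$-block labeling function and every distribution satisfying the assumption, all minimizers of $R(\cdot;T)$ achieve length generalization.

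> How does $T^\star(L)$ grow with the number of blocks?

The embedding can be dealt with at once.

**Lemma 1.** Suppose $\mathsf{supp}(X_1)=\mathcal X$ and $R(h;T)=0$. Then $\psi=\omega_0\circ\phi$ for a $C^2$-diffeomorphism $\omega_0$. Write $f=\bar f\circ\phi$ and $h=\bar h\circ\phi$ accordingly. The maps $\bar f$ and $\bar h$ agree on all one-token sequences and on $\mathcal U_T$.

*Proof.* Continuous maps that agree almost surely agree on the support. On one-token sequences, $f=g\circ\phi$ and $h=\tilde g\circ\psi$ for $C^2$-diffeomorphisms $g,\tilde g$. So we can take $\omega_0=\tilde g^{-1}\circ g$. Finally, $\bar f$ and $\bar h$ are continuous and agree almost surely on $(\phi(X_1),\ldots,\phi(X_T))$. ∎

## 4. Multiblock Hypothesis Classes

### 4.1 Deep sets and state space models

**Assumption 1.** The class consists of the $L$-block models (1) whose layers are $\mathsf A(u)_t=\sum_{j=0}^{t-1}\Lambda^jBu_{t-j}$. For state space models, each layer has its own $\Lambda$ and its own invertible $B$. For deep sets, $\Lambda=B=I$.

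**Assumption 2.** $\mathsf{supp}(X_1)=\mathcal X$ and $\mathcal U_T=\mathbb R^{mT}$.

**Theorem 1.** Under Assumptions 1 and 2, $T^\star(L)=L+1$ for both architectures. If $T\ge L+1$, every minimizer generalizes exactly.

*Proof.* We use the standard fact that these layers have inverses with finite memory. If $z=\mathsf A(u)$, then $u_t=B^{-1}(z_t-\Lambda z_{t-1})$, with $z_0=0$. Hence $\bar f$ has a causal inverse, and
$$\bar f^{-1}(y)_t=G(y_{t-L},\ldots,y_t)\qquad(t\ge L+1)$$
for a function $G$ that does not depend on $t$. The same holds for $\bar h$, with a function $\tilde G$. If $T\ge L+1$, Lemma 1 shows that the inverses agree on all sequences of length $L+1$. So $G=\tilde G$, and they agree at every length.

For the lower bound, let $S$ be the prefix sum and take $f=S^L\circ\phi$. Fix a vector $v\ne0$. Let $h$ be the deep set with $\psi=\phi+\gamma_Lv$ and $\omega_\ell(u)=u+\gamma_{L-\ell}v$. Then
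$$(h-f)_t=\sum_{i=0}^L\gamma_i\binom{t+i-1}{i}\,v.$$
These binomial coefficients span the polynomials in $t$ of degree at most $L$. Choose $\gamma$ so that the right side is $(t-1)\cdots(t-L)\,v$. Then $h$ is correct up to length $L$ and wrong afterwards. ∎

### 4.2 Transformers

Fix a weight $\alpha\in(0,1]$, shared by all layers and all models. The attention layer with score function $s$ is
$$\mathsf A_s(u)_t=(1-\alpha)u_t+\alpha\,\frac{\sum_{j\le t}e^{s(u_t,u_j)}\,u_j}{\sum_{j\le t}e^{s(u_t,u_j)}}.$$
For $\alpha=1$ there is no skip connection, and any invertible value matrix can be absorbed into the next position-wise map. For $\alpha=1/2$ we get, up to scaling, the usual residual connection with identity values.

**Assumption 3.** $\mathcal H_L$ consists of the models (1) with $\mathsf A_\ell=\mathsf A_{s_\ell}$, where each $s_\ell:\mathbb R^m\times\mathbb R^m\to\mathbb R$ is real analytic. The learner searches over $\mathcal H=\bigcup_{L\ge1}\mathcal H_L$.

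This includes dot-product scores. The position-wise maps need not be analytic, so analytic continuation does not apply to the model as a whole.

**Assumption 4.** $\mathsf{supp}(X_1)=\mathcal X$, and $\mathcal U_T$ contains an open neighborhood of the diagonal $\{(u,\ldots,u):u\in\mathbb R^m\}$.

For example, let $\phi$ be a homeomorphism of $\mathbb R^m$ and let $X_1$ be standard Gaussian. The assumption holds if each later token is $X_1$ plus independent uniform noise from an arbitrarily small ball.

Put $\lambda_a=1-\alpha+\alpha/a$. Call an integer triple $(a,b,c)$ *admissible* if $a,b\ge2$ and $\max(a,b)\le c\le a+b-1$. Define
$$Z_T=\Big\{\frac{\lambda_a\lambda_b}{\lambda_c}:\ (a,b,c)\text{ admissible},\ c\le T\Big\},\qquad N_\alpha(T)=|Z_T|.$$
For $\alpha=1$, the elements of $Z_T$ are the fractions $c/(ab)$.

**Theorem 2.** Let $\mathcal H$ follow Assumption 3.

(a) Suppose that $f\in\mathcal H_L$, Assumption 4 holds, and $L\le N_\alpha(T)$. Then every minimizer of $R(\cdot;T)$ has $L$ blocks, linearly identifies $f$, and generalizes exactly.

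(b) Suppose that $L>N_\alpha(T)$. For every embedding $\phi$, there are $f\in\mathcal H_L$ with that embedding and $h\in\mathcal H_L$ that agree on all sequences of length at most $T$, while $R(h;T+1)>0$ whenever $\mathcal U_{T+1}$ has non-empty interior.

Hence $T^\star(L)=\min\{T:N_\alpha(T)\ge L\}$.

The proof uses two lemmas on scalar sequences. Let $(C\xi)_t=\frac1t\sum_{j\le t}\xi_j$ be the running average, and let $M=(1-\alpha)I+\alpha C$. Both act on vector sequences coordinatewise. Put $e_a(t)=\binom{t-1}{a-1}$. Since $\sum_{j\le t}e_a(j)=\binom ta$, we have
$$Ce_a=e_a/a,\qquad Me_a=\lambda_ae_a.$$
On the first $T$ positions, $e_1,\ldots,e_T$ form a basis of $\mathbb R^T$, and $e_c=0$ for $c>T$.

With products of sequences taken entrywise, define the causal multilinear maps
$$V(\xi,\eta)=M(\xi\eta)-(M\xi)(M\eta),$$
$$W_d(\xi^1,\ldots,\xi^d,\eta)_t=\frac1t\sum_{j\le t}\big((C\eta)_t-\eta_j\big)\prod_{i=1}^d(\xi^i_t-\xi^i_j)\qquad(d\ge1).$$
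The first will describe the effect of a position-wise map, and the second the effect of a score.

**Lemma 2.**

(i) The coefficient of $e_c$ in $V(e_a,e_b)$ is nonzero exactly when $(a,b,c)$ is admissible.

(ii) If $(a,b,c)$ is admissible, the coefficient of $e_c$ in $W_d(e_a,e_2,\ldots,e_2,e_b)$ is positive. Here $e_2$ appears $d-1$ times.

The proof is in Appendix A.1. For a multilinear map $Q$ and $\gamma\in\mathbb R^L$, define
$$Q^\gamma(\xi^1,\ldots,\xi^k)=\sum_{\ell=1}^L\gamma_\ell\,M^{L-\ell}Q(M^{\ell-1}\xi^1,\ldots,M^{\ell-1}\xi^k),\qquad P_\gamma(z)=\sum_{\ell=1}^L\gamma_\ell z^{\ell-1}.$$

**Lemma 3.** $V^\gamma$ vanishes at length $T$ if and only if $P_\gamma$ vanishes on $Z_T$. If $W_d^\gamma$ vanishes at length $T$, then $P_\gamma$ vanishes on $\lambda_2^{d-1}Z_T$. In particular, if $L\le N_\alpha(T)$, the vanishing of either map forces $\gamma=0$.

*Proof.* Let $\kappa$ be the coefficient of $e_c$ in $Q(e_{a_1},\ldots,e_{a_k})$. The coefficient of $e_c$ in $Q^\gamma(e_{a_1},\ldots,e_{a_k})$ is then
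$$\kappa\,\lambda_c^{L-1}\,P_\gamma\Big(\frac{\lambda_{a_1}\cdots\lambda_{a_k}}{\lambda_c}\Big).$$
The first two claims follow from Lemma 2. The last follows because $\deg P_\gamma<L$. ∎

*Proof of Theorem 2(a).* Let $f$ have scores $r_\ell$. Let $h$ be a minimizer, with $\tilde L$ blocks and scores $s_\ell$. With $\omega_0$ from Lemma 1, put
$$g_\ell=\rho_{\ell-1}\circ\cdots\circ\rho_1,\qquad\tilde g_\ell=\omega_{\ell-1}\circ\cdots\circ\omega_0,$$
where $g_1$ is the identity. We express all blocks in common coordinates by setting
$$\mathsf B_\ell=g_\ell^{-1}\circ\mathsf A_{r_\ell}\circ g_\ell,\qquad\tilde{\mathsf B}_\ell=\tilde g_\ell^{-1}\circ\mathsf A_{s_\ell}\circ\tilde g_\ell.$$
Let $F=\mathsf B_L\circ\cdots\circ\mathsf B_1$ and $\tilde F=\tilde{\mathsf B}_{\tilde L}\circ\cdots\circ\tilde{\mathsf B}_1$. Then $\bar f=g_{L+1}\circ F$ and $\bar h=\tilde g_{\tilde L+1}\circ\tilde F$. Every block fixes constant sequences, so agreement on one-token sequences gives $g_{L+1}=\tilde g_{\tilde L+1}$. By Assumption 4,
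$$F=\tilde F\quad\text{near every constant sequence of length }T. \tag{2}$$

**Step 1: Expansion at a constant sequence.** Fix $u,v\in\mathbb R^m$ with $v\ne0$. For a $C^2$-diffeomorphism $g$, put $J=Dg(u)$ and
$$\Gamma_g=\tfrac12J^{-1}D^2g(u)(v,v).$$
Consider an input $z_j=u+\varepsilon\xi_jv+\varepsilon^2w_j+o(\varepsilon^2)$ to a block $\mathsf B=g^{-1}\circ\mathsf A_s\circ g$. We have
$$g(z_j)=g(u)+\varepsilon\xi_jJv+\varepsilon^2J(w_j+\xi_j^2\Gamma_g)+o(\varepsilon^2).$$
At position $t$, the layer $\mathsf A_s$ combines these vectors with scalar weights that sum to one and have the form $M_{tj}+\varepsilon\mu_{tj}+o(\varepsilon)$. With $\beta_t=\sum_j\mu_{tj}\xi_j$, its output is
$$g(u)+\varepsilon(M\xi)_tJv+\varepsilon^2J\big[(Mw)_t+M(\xi^2)_t\,\Gamma_g+\beta_tv\big]+o(\varepsilon^2).$$
Applying $g^{-1}$ gives
$$\mathsf B(z)_t=u+\varepsilon(M\xi)_tv+\varepsilon^2\big[(Mw)_t+V(\xi,\xi)_t\,\Gamma_g+\beta_tv\big]+o(\varepsilon^2).$$
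To this order, the score acts only in the direction $v$. By induction over blocks, for some scalar sequence $\beta'$,
$$F(u+\varepsilon\xi v)=u+\varepsilon(M^L\xi)v+\varepsilon^2\Big[\sum_{\ell=1}^LM^{L-\ell}V(M^{\ell-1}\xi,M^{\ell-1}\xi)\,\Gamma_{g_\ell}+\beta'v\Big]+o(\varepsilon^2). \tag{3}$$
The analogous formula holds for $\tilde F$.

**Step 2: The depth and the position-wise maps.** Since $N_\alpha(1)=0$, we have $T\ge2$. Comparing first-order terms in (2) with $\xi=e_2$ gives $\lambda_2^L=\lambda_2^{\tilde L}$. Hence $\tilde L=L$.

Let $\pi$ be a linear functional with $\pi(v)=0$, and set $\gamma_\ell=\pi(\Gamma_{\tilde g_\ell}-\Gamma_{g_\ell})$. By (2) and (3), $V^\gamma(\xi,\xi)=0$ for all $\xi\in\mathbb R^T$. As $V^\gamma$ is symmetric, it vanishes at length $T$, and Lemma 3 gives $\gamma=0$. Therefore
$$\Gamma_{\tilde g_\ell}-\Gamma_{g_\ell}\in\mathbb Rv\qquad\text{for all }\ell,u,v.$$

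Let $\chi_\ell=\tilde g_\ell\circ g_\ell^{-1}$. At $x=g_\ell(u)$ and $w=Dg_\ell(u)v$, the chain rule gives
$$D^2\chi_\ell(x)(w,w)=2\,D\tilde g_\ell(u)\,(\Gamma_{\tilde g_\ell}-\Gamma_{g_\ell})\in\mathbb R\,D\chi_\ell(x)w.$$
Every $x$ and every $w\ne0$ arise in this way. So the image of a parametrized line under $\chi_\ell$ has acceleration parallel to its nonzero velocity. Its unit tangent is constant, and it lies in a line.

The fundamental theorem of affine geometry states that a bijection of $\mathbb R^m$, $m\ge2$, taking collinear points to collinear points is affine (Berger, 1987, §2.6). Hence every $\chi_\ell$ is affine.

**Step 3: The scores.** Affine maps commute with weighted averages. Thus
$$\tilde{\mathsf B}_\ell=g_\ell^{-1}\circ\mathsf A_{\tilde s_\ell}\circ g_\ell,\qquad\text{where }\tilde s_\ell(q,k)=s_\ell(\chi_\ell(q),\chi_\ell(k)).$$
The function $\tilde s_\ell$ is analytic. Put
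$$\Delta_\ell(q,w)=(\tilde s_\ell-r_\ell)(q,q+w)-(\tilde s_\ell-r_\ell)(q,q).$$
Softmax ignores terms that depend only on the query. So $\tilde{\mathsf B}_\ell=\mathsf B_\ell$ at every length once we show that $\Delta_\ell\equiv0$.

Suppose some $\Delta_\ell$ is nonzero. By analyticity, there is a least $d\ge1$ such that, for some $\ell$ and $q$, the Taylor series of $\Delta_\ell(q,\cdot)$ at $0$ has a nonzero part of degree $d$. Write $\tau_\ell(q,\cdot)$ for the part of degree $d$. For every $\ell$, locally uniformly in $q$,
$$\Delta_\ell(q,w)=\tau_\ell(q,w)+O(\|w\|^{d+1}).$$
Define $\hat\tau_\ell(w)=\tau_\ell(g_\ell(u),Dg_\ell(u)w)$. Choose $u$ and $v$ so that the numbers $\gamma_\ell=\hat\tau_\ell(v)$ are not all zero.

We compare $\mathsf B_\ell$ and $\tilde{\mathsf B}_\ell$ on a common input $z=u+\varepsilon y+o(\varepsilon)$, where $y\in(\mathbb R^m)^T$. Their softmax weights $p_{tj}$ and $\tilde p_{tj}$ tend to $1/t$. Up to a term independent of $j$, their scores differ by $\varepsilon^d\hat\tau_\ell(y_j-y_t)+o(\varepsilon^d)$. Hence
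$$\tilde p_{tj}-p_{tj}=\frac{\varepsilon^d}{t}\Big(\hat\tau_\ell(y_j-y_t)-\frac1t\sum_{i\le t}\hat\tau_\ell(y_i-y_t)\Big)+o(\varepsilon^d).$$
The differences sum to zero over $j$, so we may pair them with $g_\ell(z_j)-g_\ell(u)=\varepsilon Dg_\ell(u)y_j+o(\varepsilon)$. Since $g_\ell^{-1}$ is $C^1$, we obtain
$$\tilde{\mathsf B}_\ell(z)-\mathsf B_\ell(z)=\alpha\,\varepsilon^{d+1}E_\ell(y)+o(\varepsilon^{d+1}),$$
where
$$E_\ell(y)_t=\frac1t\sum_{j\le t}\hat\tau_\ell(y_j-y_t)\,\big(y_j-(Cy)_t\big).$$

All blocks are $C^1$, and by Step 1 their derivative at the constant sequence $u$ is $M$. Pass from $F$ to $\tilde F$ by replacing one block at a time. The terms of order $\varepsilon^{d+1}$ in (2) then give
$$\sum_{\ell=1}^LM^{L-\ell}E_\ell(M^{\ell-1}y)=0\qquad\text{for all }y\in(\mathbb R^m)^T. \tag{4}$$

Choose $v'$ independent of $v$, and a functional $\pi$ with $\pi(v)=0$ and $\pi(v')=1$. Substitute $y=\xi v+\sigma\eta v'$ in (4), apply $\pi$, divide by $\sigma$, and let $\sigma\to0$. The result is
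$$(-1)^{d+1}\,W_d^\gamma(\xi,\ldots,\xi,\eta)=0\qquad\text{for all }\xi,\eta\in\mathbb R^T.$$
The map $W_d^\gamma$ is symmetric in its first $d$ arguments, so it vanishes at length $T$ by polarization. Lemma 3 gives $\gamma=0$, a contradiction.

Thus $\tilde{\mathsf B}_\ell=\mathsf B_\ell$ at every length, and $h=f$ on all sequences. The input of the $\ell$-th attention layer of $h$ is the image of that of $f$ under $\chi_\ell$, which is linear identification. ∎

*Proof of Theorem 2(b).* Since $N_\alpha(T)<L$, we can choose $\gamma\in\mathbb R^L$ with
$$P_\gamma(z)=\prod_{\zeta\in Z_T}(z-\zeta).$$
Set all scores to zero, and take $f=M^L\circ\phi$. Write $u^{(1)}$ for the first coordinate of $u$, and let $v$ be the second coordinate vector. With $\gamma_{L+1}=0$, define the shears
$$\tilde g_\ell(u)=u+\gamma_\ell\,(u^{(1)})^2\,v.$$
Let $h$ have $\psi=\tilde g_1\circ\phi$ and $\omega_\ell=\tilde g_{\ell+1}\circ\tilde g_\ell^{-1}$.

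If $\xi$ is the sequence of first coordinates of $z$, then $\tilde{\mathsf B}_\ell(z)=Mz+\gamma_\ell V(\xi,\xi)v$, with no error term. Therefore
$$h-f=V^\gamma(\xi,\xi)\,v,\qquad\xi_j=\phi(x_j)^{(1)}. \tag{5}$$
By Lemma 3, this vanishes up to length $T$.

Every element of $Z_T$ is at least $\lambda_T$, because $\lambda_b\ge\lambda_c$ and $a\le T$. The triple $(T+1,T+1,T+1)$ puts the smaller number $\lambda_{T+1}$ in $Z_{T+1}$. So $P_\gamma$ does not vanish on $Z_{T+1}$. At position $T+1$, (5) is then a nonzero quadratic form times $v$, and it cannot vanish on a set with interior. ∎

*Illustrative example.* Take $\alpha=1$ and $L=T=2$. Then $Z_2=\{1/2\}$ and $\gamma=(-1/2,1)$. The two models agree on every pair of tokens. On $\xi=(0,0,1)$, their third outputs differ by $-v/81$.

**Higher capacity transformers.** The restrictions in Assumption 3 affect the answer. The following examples show this for three of them.

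1. *Non-analytic scores.* Suppose the embedded tokens of each training sequence lie within distance 1 of each other. A merely smooth score $s_1(q,k)$ can be changed where $\|q-k\|>2$ at no cost in risk. Compositional generalization then fails already for one block.

2. *Learned skip weights.* Give the layers distinct weights $\alpha_\ell\in(0,1)$, zero scores and identity position-wise maps. The model is $Q(C)\circ\phi$, where $Q(z)=\prod_\ell(1-\alpha_\ell+\alpha_\ell z)$. For small $\varepsilon\ne0$, the polynomial $Q(z)+\varepsilon\prod_{a\le L}(z-1/a)$ still has $L$ negative roots and value 1 at $z=1$. It defines another such model, which agrees with the first at length $L$ but not at length $L+1$. The threshold is thus at least $L+1$.

3. *Two heads.* Let $m=2$ and $\alpha=1$. Let one head average the first coordinates $\xi_j$ uniformly, and let the other average the second coordinates with scores $\xi_j$. Conjugating by $u\mapsto u+e^{-2u^{(1)}}v$ changes the second output by $\sum_je^{-\xi_j}/\sum_je^{\xi_j}-e^{-2(C\xi)_t}$. This vanishes for $t\le2$ but not for $t=3$. So length 2 no longer suffices for one block.

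**Role of intermediate labels and chain-of-thought data.** Suppose only the label at position $T$ is observed. The last entry of (5) is a quadratic form on $\mathbb R^T$ modulo constant sequences, and such forms span a space of dimension $\binom T2$. If $L>\binom T2$, some $\gamma\ne0$ makes this entry vanish. The set $\bigcup_TZ_T$ is infinite, so by Lemma 3 some $V^\gamma(e_a,e_b)$ is a nonzero polynomial in $t$. The resulting model differs from $f$ at every large length. Last-position supervision therefore requires $T>\sqrt{2L}$.

Now suppose instead that the embedding and every block output are supervised, which is chain-of-thought data in the sense of Ahuja and Mansouri. Each block maps the diagonal onto itself and is a local diffeomorphism along it. So Assumption 4 holds for the input of every block. Applying Theorem 2(a) to each block separately shows that $T=2$ suffices at every depth.

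### 4.3 Size of the threshold

Direct enumeration gives the following values for $\alpha=1$.

| Training length $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Largest depth $N_1(T)$ | 1 | 3 | 6 | 11 | 17 | 27 | 37 | 50 | 63 | 87 | 104 |

Different triples can give the same fraction, just as different pairs give the same entry in a multiplication table. Let
$$\delta=1-\frac{1+\log\log2}{\log2}=0.086\ldots,\qquad\Phi(T)=(\log T)^\delta(\log\log T)^{3/2}.$$

**Theorem 3.** Under Assumptions 3 and 4, the following hold as $T,L\to\infty$.

(i) If $\alpha=1$, then $N_1(T)\asymp T^3/\Phi(T)$. Hence
$$T^\star(L)\asymp L^{1/3}(\log L)^{\delta/3}(\log\log L)^{1/2}.$$

(ii) For every $\alpha$ and $T$,
$$N_\alpha(T)\le T-1+\sum_{c=1}^T\Big\lfloor\frac{(c-1)^2}{4}\Big\rfloor.$$
If $\alpha$ is transcendental, equality holds and $T^\star(L)\sim(12L)^{1/3}$.

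(iii) If $\alpha$ is rational, then $N_\alpha(T)=T^{3-o(1)}$ and $T^\star(L)=L^{1/3+o(1)}$.

The proof is in Appendix A.2.

## 5. Discussion and limitations

The gap between Theorems 1 and 2 reflects the normalization in attention. The prefix sum has a single eigenvalue, whereas the running average gains a new one at each position. Nonlinearities combine these eigenvalues in triples, and each distinct ratio lets the data separate one more block.

Our transformers have one head, a fixed skip weight, no positional encodings, and invertible position-wise maps. The embedded tokens must be continuous. The thresholds are worst-case over labeling functions, and a particular task may need less. We also assume a perfect population fit. Lemma 3 inverts a Vandermonde system that may be badly conditioned, so we claim no stability under noise.

We leave two conjectures, neither of which is proved here.

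- **Conjecture 1.** For $\alpha=1$ and a fixed number of heads, each averaging its own group of coordinates, the threshold is still $L^{1/3+o(1)}$.
- **Conjecture 2.** With last-position labels only, the threshold has order $\sqrt L$. Section 4.2 gives the lower bound.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Write $[k]=\{1,\ldots,k\}$. The number $e_a(t)$ counts the subsets of $[t-1]$ of size $a-1$.

**(i)** Grouping pairs of subsets by their union gives $e_ae_b=\sum_c\nu_ce_c$. Here $\nu_c$ counts the pairs of sets of sizes $a-1$ and $b-1$ whose union is $[c-1]$. It is positive exactly when $\max(a,b)\le c\le a+b-1$. The coefficient of $e_c$ in $V(e_a,e_b)$ is
$$\nu_c\,(\lambda_c-\lambda_a\lambda_b).$$

If $a=1$, only $c=b$ occurs, and the coefficient is zero because $\lambda_1=1$. The case $b=1$ is symmetric. If $(a,b,c)$ is admissible, then $c\le a+b-1<ab$, so
$$\lambda_c>\lambda_{ab}=\lambda_a\lambda_b+\alpha(1-\alpha)\Big(1-\frac1a\Big)\Big(1-\frac1b\Big)\ge\lambda_a\lambda_b.$$

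**(ii)** Draw $p$ uniformly from $[0,1]$. Given $p$, let $\mathcal R$ contain each positive integer independently with probability $p$. The index $j=1+|\mathcal R\cap[t-1]|$ is then uniform on $[t]$. Moreover, $e_a(j)$ counts the $(a-1)$-subsets of $[t-1]$ contained in $\mathcal R$, and $e_a(t)-e_a(j)$ counts the others. Hence
$$W_d(e_a,e_2,\ldots,e_2,e_b)_t=-\sum_{S_0,\ldots,S_d\subseteq[t-1]}\operatorname{Cov}(Y,Y'),$$
where
$$Y=\prod_{i=1}^d\mathbf 1[S_i\not\subseteq\mathcal R],\qquad Y'=\mathbf 1[S_0\subseteq\mathcal R].$$
The sum runs over tuples with $|S_0|=b-1$, $|S_1|=a-1$ and $|S_2|=\cdots=|S_d|=1$.

Each covariance is independent of $t$ and unchanged by relabeling the integers. So the coefficient of $e_c$ is the sum of $-\operatorname{Cov}(Y,Y')$ over the tuples with union $[c-1]$. For admissible $(a,b,c)$ there is such a tuple: cover $[c-1]$ by $S_0$ and $S_1$, and let the other sets be $\{1\}$.

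It remains to show that every covariance is negative. We have
$$\operatorname{Cov}(Y,Y')=\mathbb E\operatorname{Cov}(Y,Y'\mid p)+\operatorname{Cov}\big(\mathbb E[Y\mid p],\,p^{b-1}\big).$$
Given $p$, conditioning on $Y'=1$ replaces $\mathcal R$ by $\mathcal R\cup S_0$, which cannot increase $Y$. So the first term is at most zero; this is a special case of Harris's inequality. The function $\mathbb E[Y\mid p]$ is continuous and nonincreasing, with value 1 at $p=0$ and value 0 at $p=1$. Since $p^{b-1}$ is strictly increasing, the second term is negative. ∎

### A.2 Proof of Theorem 3

The statements about $T^\star$ follow from those about $N_\alpha$ by Theorem 2.

**(i)** Let $H(x,y)$ count the positive integers up to $x$ that have a divisor in $(y,2y]$. Ford (2008) proved that
$$H(x,y)\asymp\frac{x}{\Phi(y)}\quad(3\le y\le\sqrt x),\qquad\big|\{ab:a,b\in[T]\}\big|\asymp\frac{T^2}{\Phi(T)}. \tag{6}$$
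The second estimate gives $N_1(T)\ll T^3/\Phi(T)$.

For the lower bound, use (6) to fix a constant $K\ge2$ with $H(Ky^2,y)\ge2H(y^2,y)$ for all $y\ge3$. Let $T$ be large and put $y=T/(2K)$. Let $\mathcal S$ be the set of integers in $(y^2,Ky^2]$ with a divisor in $(y,2y]$. Then
$$|\mathcal S|\gg y^2/\Phi(y).$$
Each $k\in\mathcal S$ factors as $k=ab$ with $a,b\in(y/2,Ky]$. Fix one such factorization. The $\lfloor y/2\rfloor$ consecutive integers $c$ starting at $\max(a,b)$ all give admissible triples with $c\le T$. We count those coprime to $k$, since distinct reduced pairs $(c,k)$ give distinct fractions.

We first show that $\sigma(k)=\sum_{p\mid k}1/p$, summed over primes, has bounded average on $\mathcal S$. Primes $p\le K$ contribute $O(1)$. So do primes $p>\log y$, because $k$ has $O(\log y)$ prime factors.

Now let $K<p\le\log y$ and $p\mid k$. The integer $k/p\le Ky^2/p$ has a divisor, $a/p$ or $b/p$, in $(y/(2p),Ky/p]$. This range is covered by $O(1)$ intervals $(y',2y']$ with
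$$y/(2p)\le y'\le Ky/p\le\sqrt{Ky^2/p}.$$
For these intervals $\Phi(y')\asymp\Phi(y)$. By (6), $p$ divides $O(|\mathcal S|/p)$ elements of $\mathcal S$. These primes therefore contribute $O(\sum_pp^{-2})=O(1)$ to the average.

By Markov's inequality, $\sigma(k)=O(1)$ for at least half of $\mathcal S$. For such $k$, Euler's function satisfies $\varphi(k)/k\ge e^{-2\sigma(k)}\gg1$. By inclusion–exclusion, the number of our $c$ that are coprime to $k$ is at least
$$\lfloor y/2\rfloor\frac{\varphi(k)}{k}-\#\{\text{divisors of }k\}\gg y.$$
Here we used that $k$ has $k^{o(1)}$ divisors. Hence $N_1(T)\gg y|\mathcal S|\gg T^3/\Phi(T)$.

**(ii)** By symmetry, assume $a\le b$. The triples with $b=c$ give the $T-1$ values $\lambda_2,\ldots,\lambda_T$. For fixed $c$, the triples with $b<c$ correspond, through $i=c-b$ and $j=c-a$, to the pairs $1\le i\le j$ with $i+j\le c-1$. There are $\lfloor(c-1)^2/4\rfloor$ of these. This proves the bound, which is asymptotic to $T^3/12$.

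For $a\ge2$, $\lambda_a$ is a linear polynomial in $\alpha$ with root $a/(a-1)$, and these roots are distinct. The ratios just listed are thus distinct elements of $\mathbb Q(\alpha)$, as their zeros and poles show. They take distinct values at any transcendental $\alpha$.

**(iii)** The upper bound follows from (ii). Write $\alpha=p/q$ with integers $0<p\le q$, and put $w=q-p$. Then
$$\zeta=\frac{\lambda_a\lambda_b}{\lambda_c}=\frac{c\,(wa+p)(wb+p)}{q\,ab\,(wc+p)}.$$
Consider the triples with $c$ a prime in $(T/2,T]$ and $c/2<a,b<c$. For large $T$ they are admissible, and there are $\gg T^3/\log T$ of them. It suffices to show that each $\zeta$ arises from $T^{o(1)}$ of these triples.

If $T>2q$, the prime $c$ does not divide the denominator above. So it divides the reduced numerator of $\zeta$, which is $O(T^3)$. For large $T$, each $\zeta$ therefore allows at most three values of $c$.

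Given $\zeta$ and $c$, the fraction $(wa+p)(wb+p)/(ab)$ is determined. Write it in lowest terms as $A/B$, so that $A,B=O(T^2)$. Put $G=A-w^2B$, which is positive. Clearing denominators gives
$$(Ga-wpB)(Gb-wpB)=p^2AB.$$
The right side is a positive integer of size $O(T^4)$, so it has $T^{o(1)}$ divisors. This leaves $T^{o(1)}$ choices of $(a,b)$. ∎
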